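\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\esp}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\itC}{\mathcal{C}}
\newcommand{\itF}{\mathcal{F}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\ls}{\mathrm{LS}}

\begin{document}

\title{Fisher--consistency in robust functional quadratic regression:\\ a counterexample and a short proof of a corrected result}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust estimators for functional quadratic regression can be obtained by minimizing a bounded loss over the first $p$ principal directions of the covariate. The main theorem of Boente and Parada (2022) asserts that the population version of this fit converges in norm to the true parameter as $p\to\infty$. We show that the theorem is false as stated. The fitted quadratic operator may be unbounded under all of its assumptions, even with the bisquare loss, normal errors and analytic parameters. We then give short proofs of what remains true. Under the original assumptions, the fitted regression function converges in probability, and a vanishing ridge penalty restores convergence in norm. Without a penalty, for smooth losses and a class of processes containing the elliptical ones with six moments, we obtain a necessary and sufficient condition for convergence in norm. Gaussian processes always satisfy it. The proofs need no Sobolev spaces, covering arguments or smoothness of the eigenfunctions.
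\end{abstract}

\section{Introduction}\label{sec:intro}

The functional quadratic model of \citet{yao2010} explains a scalar response through a linear and a quadratic form in a random curve. Both forms are infinite--dimensional, so they are usually fitted on the leading $p$ principal component scores; see also \citet{horvath2013}. Such fits are sensitive to outliers. For the linear model, \citet{kalogridis2019} combined robust principal directions with the $MM$--estimators of \citet{yohai1987}, and proved Fisher--consistency for finite--dimensional covariates.

\citet{bp2022} carried this approach over to the quadratic model. Their Proposition 3.1 treats finite--dimensional covariates, and their Proposition 3.2 shows that the minimal expected loss approaches its optimal value as $p$ grows. Their main result, Proposition 3.3, states that for infinite--dimensional covariates the minimizers themselves converge in norm. (Statements and numbering refer to the arXiv version.) Its proof, adapted from \citet{boente2020}, seeks a Sobolev bound on the minimizers through a covering argument and then uses a compact embedding. We know of no other proof and of no correction.

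In this paper, we show that this result cannot be proved at its stated strength, because it is false. Scores are uncorrelated, but an omitted score may be correlated with the \emph{product} of two retained ones. The product has a much smaller scale, so it receives a very large coefficient. We offer two repairs. One keeps the assumptions and adds a vanishing penalty to the loss. The other keeps the functional and adds assumptions on the loss and the scores. The second repair and the counterexample both follow from one Taylor expansion, which shows that the robust fit agrees with the least squares fit up to the square of the truncation error.

The closest phenomenon that we know of is described by \citet[Section 4.1]{ghiglietti2015}. They show that the least squares bias in the functional linear model can be unbounded along subspaces that are not spanned by eigenfunctions. In the quadratic model this happens for the eigenfunctions themselves. Our tools are classical. The positivity of the excess loss is Lemma 3.1 of \citet{yohai1987}, the treatment of the penalty is the usual argument for Tikhonov regularization \citep{engl1996}, and moment comparisons for polynomials in independent variables are treated in \citet{kwapien1992}. We include the short proofs of the versions needed. The scores in the counterexample are the familiar Gaussian form of Bernstein's pairwise independent triple.

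Section \ref{sec:model} fixes the notation, Section \ref{sec:fisher} states the results and Section \ref{sec:final} discusses their scope. Proofs are collected in the Appendix.

\section{Model and functionals}\label{sec:model}

Let $X$ be a random element of $L^2(0,1)$ with $\esp\|X\|^2<\infty$, mean $\mu$ and covariance operator $\Gamma$. Write $Z=X-\mu=\sum_j\xi_j\phi_j$, where the $\phi_j$ are orthonormal eigenfunctions of $\Gamma$ with eigenvalues $\lambda_1\ge\lambda_2\ge\dots$. Let $\itF$ be the space of self--adjoint Hilbert--Schmidt operators. The parameters $\theta=(a,\beta,\Upsilon)$ form the Hilbert space $\itC=\real\times L^2(0,1)\times\itF$, with $\|\theta\|^2=a^2+\|\beta\|^2+\|\Upsilon\|_{\itF}^2$. With $\Psi=(1,Z,Z\otimes Z)\in\itC$, define the random variable
$$g_\theta=a+\langle\beta,Z\rangle+\langle Z,\Upsilon Z\rangle=\langle\theta,\Psi\rangle\,.$$
The centered quadratic model is $y=g_{\theta_0}+\sigma_0\epsilon$, where $\theta_0=(\alpha_0,\beta_0,\Upsilon_0)$, $\sigma_0>0$ and $\epsilon$ is independent of $X$.

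The coordinates of $\theta$ are $b_j=\langle\beta,\phi_j\rangle$ and $v_{j\ell}=\langle\phi_j,\Upsilon\phi_\ell\rangle$. Let $\itC_p$ consist of the parameters with $\beta=\sum_{j\le p}b_j\phi_j$ and $\Upsilon=\sum_{j,\ell\le p}v_{j\ell}\,\phi_j\otimes\phi_\ell$. Let $\Pi_p$ be the orthogonal projection onto $\itC_p$, and put $\delta_p=\|\theta_0-\Pi_p\theta_0\|$. Note that $\Pi_p\Psi\to\Psi$ almost surely, and that $\delta_p\to0$ if $\ker(\Gamma)=\{0\}$.

The functional of \citet{bp2022} is built from a robust location and robust principal directions. When these equal $\mu$ and the $\phi_j$, it is a minimizer
\begin{equation}\label{eq:functional}
\theta_p=(\alpha_p,\beta_p,\Upsilon_p)\in\operatorname*{argmin}_{\theta\in\itC_p}L(\theta)\,,\qquad L(\theta)=\esp\,\rho\left(\frac{y-g_\theta}{\sigma_0}\right).
\end{equation}
Our statements apply to every choice of minimizers, defined for all large $p$. Put $b_\rho=L(\theta_0)=\esp\rho(\epsilon)$. Conditioning on $X$ gives
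\begin{equation}\label{eq:excess}
\Delta(\theta):=L(\theta)-L(\theta_0)=\esp\,D(g_\theta-g_{\theta_0})\,,\qquad D(u)=\esp\rho(\epsilon-u/\sigma_0)-\esp\rho(\epsilon)\,.
\end{equation}
For a random variable $W$ we write $\|W\|_r=(\esp|W|^r)^{1/r}$. The letter $C$ denotes constants that depend neither on $p$ nor on the variable parameter $\theta$.

\section{Fisher--consistency}\label{sec:fisher}

The following are the assumptions of \citet{bp2022}, with their labels.
\begin{enumerate}[label=\textbf{C\arabic*},itemsep=0pt]
\item\label{C1} The loss $\rho$ is even, continuous and non--decreasing on $[0,\infty)$, with $\rho(0)=0$ and $\sup\rho=1$. It is strictly increasing on $\{t\ge0:\rho(t)<1\}$.
\item\label{C2} The error has an even density $f_0$, non--increasing on $[0,\infty)$ and strictly decreasing on some interval $[0,t_0]$, $t_0>0$.
\item\label{C3} At the law of $X$, the robust location and directions equal $\mu$ and the $\phi_j$.
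\item\label{C4} $Z=\sum_{j\le q}\xi_j\phi_j$ for some finite $q$.
\item\label{C5} $\prob(g_\theta=0)<1$ for every non--zero $\theta\in\itC_q$.
\item\label{C6} Each $\phi_j$ is differentiable, with derivative in $L^2(0,1)$.
\item\label{C7} For some $c<1$, $\prob(g_\theta=0)<c$ for every non--zero $\theta\in\itC$.
\end{enumerate}
Conditions \ref{C4} and \ref{C5} concern only the finite--dimensional case, while \ref{C7} forces $\ker(\Gamma)=\{0\}$. The main theorem of \citet{bp2022} is the assertion
\begin{equation}\label{eq:claim}
\text{\ref{C1}--\ref{C3}, \ref{C6} and \ref{C7} with $c<1-b_\rho$}\quad\Longrightarrow\quad\|\theta_p-\theta_0\|\to0\,.\tag{$\star$}
\end{equation}
Some of our results use one more condition, which Tukey's bisquare loss satisfies.
\begin{enumerate}[label=\textbf{C\arabic*},start=8]
\item\label{C8} Either $\rho$ has a bounded and Lipschitz second derivative, or $\epsilon\sim N(0,1)$.
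\end{enumerate}

\begin{lemma}\label{lem:D}
Under \ref{C1} and \ref{C2}, $D$ is bounded, continuous, even and non--decreasing on $[0,\infty)$, and $D(u)>0$ for $u\ne0$. If \ref{C8} also holds, there are $\kappa,M>0$ such that $|D'(u)-\kappa u|\le Mu^2$ for all $u$.
\end{lemma}

\begin{remark}
The finite--dimensional result of \citet{bp2022} follows at once. Under \ref{C4} we have $\Psi\in\itC_q$, so $g_\theta=g_{\Pi_q\theta}$. By \eqref{eq:excess} and \ref{C5}, $\Delta(\theta)\ge0$, with equality exactly when $\Pi_q\theta=\Pi_q\theta_0$. This identifies all minimizers over $\itC_p$ for $p\ge q$. To use another scale $\sigma$ in $L$, apply the same argument to $\sigma_0\epsilon/\sigma$.
\end{remark}

\subsection{Fisher--consistency under the original assumptions}

Part (a) below contains Proposition 3.2 of \citet{bp2022}. Part (d) gives the conclusion of \eqref{eq:claim}, under fewer assumptions, for a penalized functional.

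\begin{proposition}\label{prop:general}
Assume \ref{C1}--\ref{C3}.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $L(\theta_p)\to L(\theta_0)$, and $g_{\theta_p}\to g_{\theta_0}$ in probability.
\item Under \ref{C7} with $c<1-b_\rho$, the minimum in \eqref{eq:functional} is attained for all large $p$.
\item Under \ref{C7}, $\theta_p\to\theta_0$ weakly if $\{\theta_p\}$ is bounded, and in norm if $\{\theta_p\}$ is relatively compact.
\item Assume \ref{C7} and let $e_p=\esp D(\|\Psi-\Pi_p\Psi\|)$, which tends to $0$ and does not depend on $\theta_0$. Take $\nu_p>0$ with $\nu_p\to0$ and $e_p/\nu_p\to0$. If $\widetilde\theta_p$ minimizes $L(\theta)+\nu_p\|\theta\|^2$ over $\itC_p$, then $\|\widetilde\theta_p-\theta_0\|\to0$.
\end{enumerate}
\end{proposition}

\subsection{Reduction to least squares and a counterexample}

Let $\theta_p^{\ls}$ minimize $\|g_\theta-g_{\theta_0}\|_2$ over $\itC_p$. The next result reduces the study of $\theta_p$ to computing an orthogonal projection.

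\begin{proposition}\label{prop:LS}
Assume \ref{C1}--\ref{C3} and \ref{C8}. Suppose that $\esp\|X\|^6<\infty$ and that, for some $K$,
\begin{equation}\label{eq:moment}
\|g_\theta\|_3\le K\|g_\theta\|_2\qquad\text{for all }\theta\in\itC\,.
\end{equation}
Then $\|g_{\theta_p}-g_{\theta_p^{\ls}}\|_2\le C\,\|g_{\theta_0-\Pi_p\theta_0}\|_2^2$ for all large $p$.
\end{proposition}

For the counterexample, take $\phi_1=1$ and $\phi_j(t)=\sqrt2\cos((j-1)\pi t)$ for $j\ge2$. Let $G_1,G_2,\dots$ be independent $N(0,1)$ variables. Put $\eta_j=G_j$ if $j$ is not a multiple of $3$, and $\eta_{3k}=\operatorname{sign}(G_{3k-2}G_{3k-1})\,|G_{3k}|$. Define
\begin{equation}\label{eq:example}
X=\sum_{j\ge1}4^{-j}\eta_j\phi_j\,,\qquad\alpha_0=0\,,\qquad\beta_0=\sum_{j\ge1}2^{-j}\phi_j\,,\qquad\Upsilon_0=0\,.
\end{equation}
As robust functionals we use the spatial median and the spherical principal directions of \citet{locantore1999}. The latter are the eigenfunctions of the sign operator $\esp\{U\otimes U/\|U\|^2\}$, where $U$ is $X$ minus its spatial median.

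\begin{proposition}\label{prop:counter}
Let $\rho$ and $\epsilon$ satisfy \ref{C1}, \ref{C2} and \ref{C8}. Then model \eqref{eq:example} satisfies every assumption in \eqref{eq:claim}. However, as $p\to\infty$ along $p=3k-1$,
$$\langle\phi_{p-1},\Upsilon_p\phi_p\rangle=\frac{(2/\pi)^{3/2}}{64}\,2^p+O(4^{-p})\,.$$
Hence $\limsup_p\|\Upsilon_p-\Upsilon_0\|_{\itF}=\infty$, and \eqref{eq:claim} is false.
\end{proposition}

\begin{remark}
The gap in the original proof is in its covering step. That step claims a lower bound $\prob(|g_\theta|>\varphi)>1-c-\delta$, for small $\delta$ and a single $\varphi>0$, on a whole Sobolev ball. The covering neighbourhoods are only constructed around non--zero points, but the ball contains $0$. Restricting to the Sobolev unit sphere does not help: $\theta=(0,\phi_j/\|\phi_j\|_{\mathcal W^{1,2}},0)$ lies on it and has $\esp g_\theta^2\le\lambda_j\to0$.
\end{remark}

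\subsection{Fisher--consistency for Gaussian and elliptical processes}

In \eqref{eq:example} each score is normal and the parameters are analytic, so assumptions on moments or smoothness of this kind do not restore \eqref{eq:claim}. We restrict the dependence between the scores instead.
\begin{enumerate}[label=\textbf{C\arabic*},start=9]
\item\label{C9} $\ker(\Gamma)=\{0\}$ and $\xi_j=\sqrt{\lambda_j}\,S\eta_j$, where the $\eta_j$ are i.i.d.\ and independent of $S\ge0$. Moreover, $\esp\eta_1=\esp\eta_1^3=0$, $\esp\eta_1^2=\esp S^2=1$, $\var(\eta_1^2)>0$ and $\esp\eta_1^6+\esp S^6<\infty$.
\end{enumerate}
Elliptical processes of infinite rank are scale mixtures of Gaussian ones \citep{boente2014}. Thus \ref{C9} covers all elliptical processes with $\ker(\Gamma)=\{0\}$ and $\esp\|X\|^6<\infty$. Ellipticity is also the condition that \citet{bp2022} give for \ref{C3} in infinite dimensions. With $v_{0,jj}=\langle\phi_j,\Upsilon_0\phi_j\rangle$, define
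$$\tau_p=\sum_{j>p}\lambda_jv_{0,jj}\,,\qquad\Lambda_p=\frac1p\sum_{j\le p}\frac{\phi_j\otimes\phi_j}{\lambda_j}\,,\qquad\gamma_p=\frac{\var(S^2)}{\var(S^2)+\esp(S^4)\var(\eta_1^2)/p}\,.$$
The following is the corrected form of \eqref{eq:claim}. It does not need \ref{C6}, and \ref{C7} serves only to guarantee that minimizers exist.

\begin{proposition}\label{prop:main}
Under \ref{C1}--\ref{C3}, \ref{C8} and \ref{C9}, we have, in the norm of $\itC$,
\begin{equation}\label{eq:expansion}
\theta_p=\Pi_p\theta_0+\tau_p\,(1-\gamma_p,\;0,\;\gamma_p\Lambda_p)+O(\delta_p^2)\,.
\end{equation}
Hence $\alpha_p\to\alpha_0$ and $\|\beta_p-\beta_0\|\to0$. Moreover, $\|\Upsilon_p-\Upsilon_0\|_{\itF}\to0$ if and only if $S=1$ almost surely or $\tau_p\|\Lambda_p\|_{\itF}\to0$.
\end{proposition}

\begin{corollary}\label{cor}
In the setting of Proposition \ref{prop:main}, $\|\theta_p-\theta_0\|\to0$ in each of the following cases:
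\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $S=1$, in particular when $X$ is Gaussian;
\item $\sum_j|v_{0,jj}|<\infty$, in particular when $\Upsilon_0$ is trace class;
\item $\sum_{j>p}\lambda_j^2=O(p\lambda_p^2)$, in particular when $\lambda_j\asymp j^{-r}$ or $\lambda_j\asymp r^{-j}$ with $r>1$.
\end{enumerate}
On the other hand, there are an elliptical process and an operator $\Upsilon_0\in\itF$ for which the assumptions in \eqref{eq:claim} hold and $\{\Upsilon_p\}$ is unbounded.
\end{corollary}

\section{Final comments}\label{sec:final}

The failure of \eqref{eq:claim} is caused by truncation, and the least squares functional shares it. It does not affect the convergence of the fitted regression function, the finite--dimensional theory, or Gaussian designs such as the uncontaminated ones simulated by \citet{bp2022}.

Neither repair is the original statement: Proposition \ref{prop:general}(d) changes the functional, and Proposition \ref{prop:main} adds \ref{C8} and \ref{C9}. Some change is unavoidable by Proposition \ref{prop:counter}. We do not know whether \ref{C8} or the sixth moments can be dropped from the positive part of Corollary \ref{cor}. Like \eqref{eq:claim}, our results concern population functionals only.

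\section{Appendix}

\noindent\textsc{Proof of Lemma \ref{lem:D}.} We may take $\sigma_0=1$. Clearly $D$ is bounded, continuous and even. For $0<s<1$ we have $\{\rho<s\}=(-r_s,r_s)$, where $0<r_s<\infty$ and $r_s\to0$ as $s\to0$. Since $1-\rho(t)=\int_0^1\mathbf 1\{|t|<r_s\}\,ds$, for $u>0$ we get
$$D(u)=\int_0^1\left\{\prob(|\epsilon|<r_s)-\prob(|\epsilon-u|<r_s)\right\}ds=\int_0^1\!\!\int_0^u\left\{f_0(|t-r_s|)-f_0(t+r_s)\right\}dt\,ds\,.$$
By \ref{C2}, the last integrand is non--negative, and it is positive for small $s,t>0$. This proves the first claim.

Under \ref{C8}, differentiating either $\rho$ or the normal density shows that $D''$ is Lipschitz. As $D'(0)=0$, it remains to check that $\kappa=D''(0)>0$. For normal errors, $\kappa=\operatorname{Cov}(\rho(\epsilon),\epsilon^2)>0$, because both variables are non--constant and non--decreasing in $|\epsilon|$. For smooth $\rho$, let $w_s$ be half the length of the interval $\{f_0>s\}$. By Fubini's theorem, $\kappa=\esp\rho''(\epsilon)=2\int_0^\infty\rho'(w_s)\,ds$. By \ref{C1}, $\rho'\ge0$ on $[0,\infty)$ and $\rho'>0$ on some $[t_1,t_2]$ with $0<t_1<t_2<t_0$. Since $w_s\in[t_1,t_2]$ for $f_0(t_2)<s<f_0(t_1)$, we get $\kappa>0$. \qed

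\bigskip
\noindent\textsc{Proof of Proposition \ref{prop:general}.} (a) We have $g_{\Pi_p\theta_0}-g_{\theta_0}=\langle\theta_0,\Pi_p\Psi-\Psi\rangle\to0$ almost surely. By \eqref{eq:excess}, Lemma \ref{lem:D} and bounded convergence, for each $t>0$,
$$0\le D(t)\,\prob(|g_{\theta_p}-g_{\theta_0}|\ge t)\le\Delta(\theta_p)\le\Delta(\Pi_p\theta_0)\to0\,.$$

(b) For large $p$, $\inf_{\itC_p}L\le b_\rho+\Delta(\Pi_p\theta_0)<1-c$. Suppose that a minimizing sequence in $\itC_p$ is unbounded. Along a subsequence, its norms diverge and its directions converge to some $\theta^*\ne0$. The residuals then diverge on $\{g_{\theta^*}\ne0\}$, so Fatou's lemma and \ref{C7} give $\inf_{\itC_p}L\ge1-c$, a contradiction. Thus minimizing sequences are bounded, and the continuous function $L$ attains its minimum.

(c) Consider any bounded sequence in $\itC$ along which $\Delta\to0$, and let $\theta^*$ be the weak limit of a subsequence. Since $g_\theta=\langle\theta,\Psi\rangle$, bounded convergence gives $\Delta(\theta^*)=0$. Hence $g_{\theta^*}=g_{\theta_0}$ almost surely, and $\theta^*=\theta_0$ by \ref{C7}. So the whole sequence converges weakly to $\theta_0$. If it is relatively compact, it converges in norm.

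(d) Bounded convergence gives $e_p\to0$. Also $|g_{\theta_0-\Pi_p\theta_0}|\le\delta_p\|\Psi-\Pi_p\Psi\|$, so $\Delta(\Pi_p\theta_0)\le e_p$ once $\delta_p\le1$. Comparing $\widetilde\theta_p$ with $\Pi_p\theta_0$ yields
$$\Delta(\widetilde\theta_p)+\nu_p\|\widetilde\theta_p\|^2\le e_p+\nu_p\|\theta_0\|^2\,.$$
Therefore $\Delta(\widetilde\theta_p)\to0$ and $\limsup_p\|\widetilde\theta_p\|\le\|\theta_0\|$. By the proof of (c), $\widetilde\theta_p\to\theta_0$ weakly. It follows that $\|\widetilde\theta_p-\theta_0\|^2=\|\widetilde\theta_p\|^2-2\langle\widetilde\theta_p,\theta_0\rangle+\|\theta_0\|^2\to0$. \qed

\bigskip
\noindent\textsc{Proof of Proposition \ref{prop:LS}.} Put $T=g_{\theta_p^{\ls}}-g_{\theta_0}$ and $W=g_{\theta_p}-g_{\theta_p^{\ls}}$. By the definition of $\theta_p^{\ls}$, $\esp(TW)=0$ and $\|T\|_2\le\|g_{\theta_0-\Pi_p\theta_0}\|_2$, which tends to $0$ by dominated convergence. Proposition \ref{prop:general}(a) then shows that $W\to0$ in probability. For each $t>0$, H\"older's inequality and \eqref{eq:moment} give the Paley--Zygmund type bound
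$$\|W\|_2^2\le t^2+K^2\,\prob(|W|>t)^{1/3}\,\|W\|_2^2\,,$$
so $\|W\|_2\to0$. Integrating the bound on $D'$ in Lemma \ref{lem:D}, we obtain
$$D(T+W)-D(T)\ge\kappa\,TW+\frac\kappa2\,W^2-M|W|\,(|T|+|W|)^2\,.$$
The left side has expectation $L(\theta_p)-L(\theta_p^{\ls})\le0$. Using H\"older's inequality and \eqref{eq:moment} again,
$$\frac\kappa2\,\|W\|_2^2\le MK^3\,\|W\|_2\,(\|T\|_2+\|W\|_2)^2\,.$$
Thus $\|W\|_2\le C\|T\|_2^2+C\|W\|_2^2$, and the last term is at most $\|W\|_2/2$ for large $p$. \qed

\bigskip
The following standard fact will be used to verify \eqref{eq:moment}.

\begin{lemma}\label{lem:moment}
Let $\zeta_1,\zeta_2,\dots$ be i.i.d.\ vectors in $\real^d$ with mean zero, identity covariance and finite sixth moments. There is a constant $C$ such that $\|Q\|_3\le C\|Q\|_2$ for every polynomial $Q$ of degree at most two in finitely many of their coordinates.
\end{lemma}

\noindent\textsc{Proof.} For martingale differences $m_k$, the square function inequality \citep{burkholder1973} states that $\|\sum m_k\|_3^2\le C\|\sum m_k^2\|_{3/2}$ with an absolute constant. Hence $\|\sum m_k\|_3^2\le C\sum\|m_k\|_3^2$. Since the $m_k$ are orthogonal, a uniform bound $\|m_k\|_3\le C\|m_k\|_2$ passes to their sum, with a new constant.

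Polynomials of degree at most two in a single $\zeta_k$ satisfy the bound, because they form a finite--dimensional space. By the previous paragraph, so do all linear forms. In general, $Q-\esp Q=\sum_km_k$ with $m_k=h_k(\zeta_k)+\sum_{i\le d}\zeta_{k,i}\,l_{k,i}$. Here $h_k$ is a centered polynomial of degree at most two, and the $l_{k,i}$ are linear forms in $\zeta_1,\dots,\zeta_{k-1}$. The $d+1$ terms of $m_k$ are orthogonal, and each satisfies the bound by independence. So the martingale differences $m_k$ satisfy it uniformly, and therefore so do $Q-\esp Q$ and $Q$. \qed

\medskip
In both applications below, $\esp\|Z\|^6\le(\sum_j\|\xi_j\|_6^2)^3<\infty$ and $\bigcup_p\itC_p$ is dense in $\itC$. As $|g_\theta|\le\|\theta\|(1+\|Z\|^2)$, both sides of \eqref{eq:moment} are continuous in $\theta$. It is thus enough to check \eqref{eq:moment} on $\bigcup_p\itC_p$.

\bigskip
\noindent\textsc{Proof of Proposition \ref{prop:counter}.} We first check the assumptions. The blocks $\zeta_k=(\eta_{3k-2},\eta_{3k-1},\eta_{3k})$ are i.i.d. Their density is twice the standard normal density on $\{x_1x_2x_3>0\}$ and zero elsewhere. Changing two signs within a block preserves the law of $X$, and for $j\ne\ell$ some such change reverses $\eta_j$ and fixes $\eta_\ell$. Consequently $\mu=0$, and $\Gamma$ is diagonal with $\lambda_j=16^{-j}$. Condition \ref{C6} is clear.

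The spatial median is unique, since $X$ is not concentrated on a line. By the same symmetries it equals $0$, and the sign operator is diagonal. Using $\eta_j^2=G_j^2$, its entries are
$$\esp\frac{\xi_j^2}{\|X\|^2}=\int_0^\infty\esp\left(\xi_j^2e^{-t\|X\|^2}\right)dt=\int_0^\infty\frac{\lambda_j}{1+2t\lambda_j}\prod_{i\ge1}(1+2t\lambda_i)^{-1/2}\,dt\,,$$
as in the Gaussian case \citep[cf.][]{durre2016}. They decrease strictly with $j$, so \ref{C3} holds. Ordering the directions by a robust scale gives the same result, since $\xi_j\sim N(0,\lambda_j)$.

For \ref{C7}, let $\theta\ne0$. If $(\beta,\Upsilon)=0$, then $g_\theta$ is a non--zero constant. Otherwise, for large $k$ and any fixed values of $\zeta_{k+1},\zeta_{k+2},\dots$, the variable $g_\theta$ is a non--constant polynomial in $(\zeta_1,\dots,\zeta_k)$. This vector has a density and is independent of the later blocks, so $\prob(g_\theta=0)=0$. Since $b_\rho<1$, \ref{C7} holds with any $c\in(0,1-b_\rho)$. In particular, minimizers exist for large $p$.

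Now let $p=3k-1$ and $Y=\eta_{p-1}\eta_p$, so that $\|Y\|_2=1$. The variables $\eta_{p-1}$ and $\eta_p$ are standard normal, independent of each other and of $(\eta_1,\dots,\eta_{p-2})$. Hence $Y$ is orthogonal to every other monomial of degree at most two in $\eta_1,\dots,\eta_p$. It is also orthogonal to $\eta_j$ for $j>p+1$, whereas $Y\eta_{p+1}=|G_{p-1}G_pG_{p+1}|$. With $v=\langle\phi_{p-1},\Upsilon_p\phi_p\rangle$ and $g_{\theta_0}=\sum_j8^{-j}\eta_j$, this gives
$$\esp(Yg_{\theta_p})=8\cdot16^{-p}\,v\,,\qquad\esp(Yg_{\theta_p^{\ls}})=\esp(Yg_{\theta_0})=8^{-p-1}(2/\pi)^{3/2}\,,$$
where we used that $Y=g_\theta$ for some $\theta\in\itC_p$. Lemma \ref{lem:moment} with $d=3$ yields \eqref{eq:moment}. By Proposition \ref{prop:LS}, the two displayed quantities differ by at most $C\sum_{j>p}64^{-j}\le C\,64^{-p}$. Multiplying by $16^p/8$ concludes the proof. \qed

\bigskip
\noindent\textsc{Proof of Proposition \ref{prop:main}.} For $\theta\in\itC$, put $t=\sum_j\lambda_jv_{jj}$ and write
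\begin{equation}\label{eq:decomp}
g_\theta=(a+tS^2)+S\sum_j\sqrt{\lambda_j}\,b_j\eta_j+S^2\sum_{j,\ell}\sqrt{\lambda_j\lambda_\ell}\,v_{j\ell}\,(\eta_j\eta_\ell-\mathbf 1_{j=\ell})\,.
\end{equation}
By \ref{C9}, the variables $S\eta_j$ and $S^2(\eta_j\eta_\ell-\mathbf 1_{j=\ell})$, $j\le\ell$, are orthogonal to each other, to $1$ and to $S^2$. Each of the three terms in \eqref{eq:decomp} satisfies $\|\cdot\|_3\le C\|\cdot\|_2$: the first lies in a fixed finite--dimensional space, and for the others we use Lemma \ref{lem:moment} and the independence of $S$. As the terms are orthogonal, \eqref{eq:moment} holds. Orthogonality also gives
\begin{equation}\label{eq:norm}
\|g_\theta\|_2^2=\esp(a+tS^2)^2+\sum_j\lambda_jb_j^2+\esp(S^4)\Big\{\var(\eta_1^2)\sum_j\lambda_j^2v_{jj}^2+2\sum_{j\ne\ell}\lambda_j\lambda_\ell v_{j\ell}^2\Big\}\,.
\end{equation}

If $\theta\in\itC_p$, the right side is at least $(a+t)^2+\lambda_p\|\beta\|^2+\min\{2,\var(\eta_1^2)\}\,\lambda_p^2\|\Upsilon\|_{\itF}^2$, and $|t|\le\|\Gamma\|_{\itF}\|\Upsilon\|_{\itF}$. Hence $\|\theta\|\le C\lambda_p^{-1}\|g_\theta\|_2$. If instead $\theta\perp\itC_p$, then $a=0$, every non--zero coordinate has an index larger than $p$, and $t^2\le\lambda_p\operatorname{tr}(\Gamma)\|\Upsilon\|_{\itF}^2$. In that case \eqref{eq:norm} gives $\|g_\theta\|_2^2\le C\lambda_p\|\theta\|^2$. Combining these two bounds with Proposition \ref{prop:LS},
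\begin{equation}\label{eq:close}
\|\theta_p-\theta_p^{\ls}\|\le\frac C{\lambda_p}\,\|g_{\theta_p}-g_{\theta_p^{\ls}}\|_2\le\frac C{\lambda_p}\,\|g_{\theta_0-\Pi_p\theta_0}\|_2^2\le C\delta_p^2\,.
\end{equation}

It remains to compute $\theta_p^{\ls}$. By \eqref{eq:decomp}, $g_{\theta_0-\Pi_p\theta_0}-\tau_pS^2$ is orthogonal to $V_p=\{g_\theta:\theta\in\itC_p\}$, so we only need to project $S^2$ onto $V_p$. Let $N=\langle Z,\Lambda_pZ\rangle=p^{-1}\sum_{j\le p}S^2\eta_j^2$. Then $\esp N=1$ and $\gamma_p=\operatorname{Cov}(S^2,N)/\var(N)$, so $R=S^2-(1-\gamma_p)-\gamma_pN$ is orthogonal to $1$ and $N$. The numbers $\esp(RS^2\eta_j^2)$, $j\le p$, are equal and have average $\esp(RN)=0$, so they vanish. By the orthogonality relations above, $R$ is also orthogonal to $S\eta_j$ and to $S^2\eta_j\eta_\ell$ for $j\ne\ell$. Thus $R\perp V_p$, and
$$\theta_p^{\ls}=\Pi_p\theta_0+\tau_p\,(1-\gamma_p,\;0,\;\gamma_p\Lambda_p)\,.$$
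With \eqref{eq:close}, this proves \eqref{eq:expansion}. The other claims follow because $\delta_p\to0$ and $\tau_p\to0$, while $\gamma_p=0$ if $S=1$ almost surely and $\gamma_p\to1$ otherwise. \qed

\bigskip
\noindent\textsc{Proof of Corollary \ref{cor}.} Case (i) is immediate. Note that $(p\lambda_p)^{-1}\le\|\Lambda_p\|_{\itF}\le(\sqrt p\,\lambda_p)^{-1}$. In case (ii), $|\tau_p|\le\lambda_p\sum_{j>p}|v_{0,jj}|$. In case (iii), $|\tau_p|\le\delta_p(\sum_{j>p}\lambda_j^2)^{1/2}\le C\delta_p\sqrt p\,\lambda_p$. In both cases $\tau_p\|\Lambda_p\|_{\itF}\to0$.

For the last claim, take the cosine basis, normal $\eta_j$, and any non--constant $S>0$ allowed by \ref{C9}. Let $p_1=2$ and $p_{k+1}=p_k^4$. Let $\Upsilon_0$ be diagonal, and set $\lambda_1=1$, $v_{0,11}=0$ and
$$\lambda_j=(1+1/j)\,p_{k+1}^{-2}\,,\qquad v_{0,jj}=k^{-1}p_{k+1}^{-1/2}\qquad\text{for }p_k\le j<p_{k+1}\,.$$
The $\lambda_j$ are strictly decreasing and summable, and $\sum_jv_{0,jj}^2\le\sum_kk^{-2}<\infty$. Conditions \ref{C3}, \ref{C6} and \ref{C7} follow as in the proof of Proposition \ref{prop:counter}: all sign changes preserve the law of $X$, the factor $S$ cancels in the sign operator, and for \ref{C7} we also condition on $S$. For $p=p_k$, there are at least $p^4/2$ indices with $p<j<p^4$, and each has $\lambda_jv_{0,jj}\ge\lambda_p/(2kp^2)$. Hence $\tau_p\|\Lambda_p\|_{\itF}\ge p_k/(4k)\to\infty$, and \eqref{eq:expansion} shows that $\{\Upsilon_p\}$ is unbounded. \qed

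\small
\begin{thebibliography}{99}

\bibitem[Boente and Parada(2022)]{bp2022}
Boente, G. and Parada, D. (2022). Robust estimation for functional quadratic regression models. arXiv:2209.02742.

\bibitem[Boente et~al.(2014)]{boente2014}
Boente, G., Salibi\'an-Barrera, M. and Tyler, D.~E. (2014). A characterization of elliptical distributions and some optimality properties of principal components for functional data. \emph{Journal of Multivariate Analysis}, 131:254--264.

\bibitem[Boente et~al.(2020)]{boente2020}
Boente, G., Salibi\'an-Barrera, M. and Vena, P. (2020). Robust estimation for semi-functional linear regression models. \emph{Computational Statistics and Data Analysis}, 152:107041.

\bibitem[Burkholder(1973)]{burkholder1973}
Burkholder, D.~L. (1973). Distribution function inequalities for martingales. \emph{Annals of Probability}, 1:19--42.

\bibitem[D\"urre et~al.(2016)]{durre2016}
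D\"urre, A., Tyler, D.~E. and Vogel, D. (2016). On the eigenvalues of the spatial sign covariance matrix in more than two dimensions. \emph{Statistics and Probability Letters}, 111:80--85.

\bibitem[Engl et~al.(1996)]{engl1996}
Engl, H.~W., Hanke, M. and Neubauer, A. (1996). \emph{Regularization of Inverse Problems}. Kluwer.

\bibitem[Ghiglietti et~al.(2015)]{ghiglietti2015}
Ghiglietti, A., Ieva, F., Paganoni, A.~M. and Aletti, G. (2015). On linear regression models in infinite dimensional spaces with scalar response. arXiv:1502.00412.

\bibitem[Horv\'ath and Reeder(2013)]{horvath2013}
Horv\'ath, L. and Reeder, R. (2013). A test of significance in functional quadratic regression. \emph{Bernoulli}, 19:2120--2151.

\bibitem[Kalogridis and Van~Aelst(2019)]{kalogridis2019}
Kalogridis, I. and Van~Aelst, S. (2019). Robust functional regression based on principal components. \emph{Journal of Multivariate Analysis}, 173:393--415.

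\bibitem[Kwapie\'n and Woyczy\'nski(1992)]{kwapien1992}
Kwapie\'n, S. and Woyczy\'nski, W.~A. (1992). \emph{Random Series and Stochastic Integrals: Single and Multiple}. Birkh\"auser.

\bibitem[Locantore et~al.(1999)]{locantore1999}
Locantore, N., Marron, J.~S., Simpson, D.~G., Tripoli, N., Zhang, J.~T. and Cohen, K.~L. (1999). Robust principal component analysis for functional data. \emph{Test}, 8:1--73.

\bibitem[Yao and M\"uller(2010)]{yao2010}
Yao, F. and M\"uller, H.-G. (2010). Functional quadratic regression. \emph{Biometrika}, 97:49--64.

\bibitem[Yohai(1987)]{yohai1987}
Yohai, V.~J. (1987). High breakdown-point and high efficiency robust estimates for regression. \emph{Annals of Statistics}, 15:642--656.

\end{thebibliography}

\end{document}
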